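# Complete Identification of Deep Neural Networks with Softplus, GELU, and SiLU Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when two feedforward networks with softplus, GELU, or SiLU activation compute the same function. No assumption is made on weights, widths, depths, or skip connections. All three activations satisfy $\sigma(-t)=\sigma(t)-t$. For GELU and SiLU, we prove that this identity generates every functional equivalence, and that each network function has a smallest realization that is unique up to signed permutations of its neurons. For softplus both statements fail, and no family of affine symmetries of the activation is sufficient. Our main theorem is that one further identity, the associativity of log-sum-exp, accounts for everything that is missing. The proof combines functional transcendence with a positivity theorem for subtraction-free expressions in nested radicals. We also give complete rules for networks with multiplicative gates, including GeGLU, SwiGLU, and unrolled LSTM networks.

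## 1 Introduction

Whenever trained weights are compared, merged, or interpreted, one needs to know how much of them is determined by the function that the network computes. The strongest form of this question, formulated by Vlačić and Bölcskei (2021), asks for *all* networks, of any architecture and with any weights, that realize a given function.

For tanh, Sussmann (1992) treated one hidden layer, Fefferman (1994) treated deep networks under genericity assumptions, and Vlačić and Bölcskei (2021) gave the complete answer. For ReLU, there are results on shallow networks (Petzka et al., 2020; Ramakrishnan, 2026), on three-layer bottlenecks (Gegenfurtner et al., 2026), and on open sets of deep networks (Grillo and Montúfar, 2026). Zhang and Bölcskei (2026) address complete identification for ReLU through Łukasiewicz logic. To our knowledge, the problem has remained open for the smooth rectifiers softplus, GELU, and SiLU. The gap matters elsewhere too, since identifiability is a hypothesis of other structural theorems (Shahverdi et al., 2026).

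The smooth rectifiers share with ReLU the identity

$$\sigma(-t)=\sigma(t)-t. \tag{1}$$

Its consequences for overparameterized layers have been catalogued (Martinelli et al., 2024; Theiss et al., 2026). The difficulty is to decide whether depth creates further equivalences. The method used for tanh follows the poles of a periodic meromorphic function, whereas GELU is entire, SiLU is not periodic, and softplus has branch points.

In this paper, we solve the problem for all three activations. For GELU and SiLU, depth creates no further equivalences (Thm. 3). For softplus it does: for instance, $\sigma(\sigma(x))=\log2+\sigma(x-\log2)$. We prove that every softplus equivalence follows from Eq. (1) and a single identity of depth two (Thm. 7). We then extend the analysis to multiplicative gates (Thm. 8).

The existence of a finite answer for softplus is not evident. After exponentiation, a softplus network is an expression in sums, products, and real powers of positive quantities, with no subtraction. With integer exponents, identities between such expressions follow from the semifield laws (Berenstein et al., 1996). With variable exponents, one meets Tarski's high school algebra problem, where the obvious laws are incomplete (Wilkie, 2000) and no finite list suffices (Gurevič, 1990). Networks have arbitrary constant exponents, and so contain nested radicals and irrational powers.

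Section 2 fixes notation and states an independence theorem for neurons. Section 3 gives the classification, Sec. 4 works through two examples, and Sec. 5 discusses limitations. All proofs are in the appendices.

## 2 Smooth rectifiers

### 2.1 Preliminaries

Let $\operatorname{sig}(t)=1/(1+e^{-t})$, and let $\Phi$ be the standard normal distribution function. We consider three kinds of activation, each satisfying Eq. (1):

- *softplus*: $\sigma(t)=\log(1+e^t)$;
- *GELU*: $\sigma(t)=t\,\Phi(t)$;
- *SiLU-type*: $\sigma(t)=t\operatorname{sig}(g(t))$, where $g$ is an odd polynomial that is injective on $\mathbb R$.

The last class contains SiLU ($g(t)=t$), Swish, and the usual tanh approximation of GELU, for which $g(t)=\sqrt{8/\pi}\,(t+0.044715t^3)$.

A *network* with input $x\in\mathbb R^d$ and $N$ neurons is a system

$$z=b+Wx+A\sigma(z),\qquad f=c+Ux+B\sigma(z), \tag{2}$$

where $A\in\mathbb R^{N\times N}$ is strictly lower triangular and $\sigma$ acts entrywise. The output $f$ may be a vector. This form includes multilayer perceptrons (MLPs) and convolutional, residual, and densely connected networks. The *preactivations* $z_i$ and the output are real-analytic functions of $x$. Two networks that agree on a nonempty open set therefore agree everywhere.

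An *expression* is a formula built from $1,x_1,\dots,x_d$ by real linear combinations and applications of $\sigma$. Each output of a network unfolds into an expression. A *rule* is an equation whose letters stand for arbitrary expressions. A *derivation* is a finite sequence of replacements of subexpressions, each using a rule or a law of real vector spaces, in either direction. The vector space laws cover such operations as reordering neurons, splitting a neuron into copies, and inserting an unused neuron.

A set of valid rules is *complete* if any two expressions computing the same function are connected by a derivation. A complete set thus generates all realizations of a function from any one of them.

### 2.2 Independence of neurons

Our first theorem says that GELU and SiLU neurons can be linearly dependent only for the obvious reasons.

**Theorem 1.** *Let $z_1,\dots,z_n$ be nonconstant functions on $\mathbb R^d$ with $z_i\ne\pm z_j$ for $i\neq j$.*

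*(a) Let $\sigma$ be GELU, and let each $z_i$ be a polynomial in $x,\sigma(z_1),\dots,\sigma(z_{i-1})$. Then $x_1,\dots,x_d,\sigma(z_1),\dots,\sigma(z_n)$ are algebraically independent over $\mathbb R$.*

*(b) Let $\sigma$ be SiLU-type, and let each $z_i$ be affine in $x,\sigma(z_1),\dots,\sigma(z_{i-1})$. Then $1,x_1,\dots,x_d,\sigma(z_1),\dots,\sigma(z_n)$ are linearly independent.*

The proof uses the differential forms of Ax (1971). Related structure theorems are due to Risch (1979) for exponentials and Cherry (1985) for the error function. Blázquez-Sanz et al. (2021) extend Ax's theorem to much more general differential equations.

## 3 Functionally equivalent deep neural networks

### 3.1 Parameterization redundancies

Two rules hold for all of our activations:

$$\sigma(c\cdot1)=\sigma(c)\cdot1\quad(c\in\mathbb R), \tag{const}$$

$$\sigma(-u)=\sigma(u)-u. \tag{flip}$$

A flip alters the skip connections that bypass the flipped neuron. To remove this side effect, we use the reparameterization of densely connected ReLU networks in Agrawal and Ostrowski (2023, Sec. 3); see also the abs-normal form of Griewank (2013). The function $\tau(t)=\sigma(t)-t/2$ is even. Substituting it into Eq. (2) gives the *centered form*

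$$z=\tilde b+\tilde Wx+\tilde A\tau(z),\qquad f=\tilde c+\tilde Ux+\tilde B\tau(z),$$

where

$$[\tilde b\mid\tilde W\mid\tilde A]=(I-\tfrac12A)^{-1}[b\mid W\mid A],\qquad [\tilde c\mid\tilde U\mid\tilde B]=[c\mid U\mid B]+\tfrac12B[\tilde b\mid\tilde W\mid\tilde A].$$

The matrix $\tilde A$ is strictly lower triangular. The change of parameters is bijective, since $I+\frac12\tilde A=(I-\frac12A)^{-1}$. In centered form, a flip only negates one row.

We call a network *reduced* if:

- **(R1)** no row of $[\tilde W\mid\tilde A]$ is zero;
- **(R2)** no two rows of $[\tilde b\mid\tilde W\mid\tilde A]$ agree up to sign;
- **(R3)** for every $i$, column $i$ of $\tilde A$ or of $\tilde B$ is nonzero.

A neuron violating (R1) is constant and can be absorbed into the biases. If two neurons violate (R2), the later one can be deleted after adding its outgoing weights to those of the earlier one. A neuron violating (R3) can simply be deleted. Every network can thus be reduced without changing its output or its surviving preactivations.

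Given a set of valid rules, let $\mathcal F$ be the vector space of expressions modulo derivations, and let $\bar t$ be the function computed by $t\in\mathcal F$. A *tower* is a subspace $V=V_k$ of $\mathcal F$ of the form

$$V_0=\operatorname{span}(1,x_1,\dots,x_d),\qquad V_j=V_{j-1}+\mathbb R\,\sigma(z_j),\quad z_j\in V_{j-1},$$

such that the functions $1,x_1,\dots,x_d,\sigma(\bar z_1),\dots,\sigma(\bar z_k)$ are linearly independent. Evaluation is injective on a tower. Completeness can therefore be checked one neuron at a time.

**Lemma 2.** *Suppose that, for every tower $V$ and all $z,w\in V$ with $\sigma(\bar z)=\bar w$, we have $\sigma(z)=w$ in $\mathcal F$. Then the rules are complete.*

### 3.2 GELU and SiLU networks

**Theorem 3.** *Let $\sigma$ be GELU or SiLU-type.*

*(a) The rules (const) and (flip) are complete.*

*(b) Two reduced networks compute the same function iff they have the same number of neurons and, for some permutation matrix $P$ and diagonal sign matrix $Z$,*

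$$[\tilde b'\mid\tilde W'\mid\tilde A']=ZP\,[\tilde b\mid\tilde W\mid\tilde AP^\top],\qquad[\tilde c'\mid\tilde U'\mid\tilde B']=[\tilde c\mid\tilde U\mid\tilde BP^\top].$$

*(c) Every network computing $f$ contains, up to sign, every preactivation of a reduced network computing $f$. In particular, a network is reduced iff no network with fewer neurons computes the same function.*

### 3.3 Softplus networks

For softplus, the function $\log(1+e^u+e^v)$ can be computed in two orders. This gives the rule

$$\sigma\big(u+\sigma(v-u)\big)=\sigma(u)+\sigma\big(v-\sigma(u)\big). \tag{assoc}$$

In this section, $\mathcal F$ is taken modulo (const), (flip), and (assoc). Define $u\oplus v=u+\sigma(v-u)$. Then $(u+w)\oplus(v+w)=(u\oplus v)+w$. The rule (flip) says that $\oplus$ is commutative. The rule (assoc) says that $0\oplus(u\oplus v)=(0\oplus u)\oplus v$, which gives associativity by translation. Thus $\mathcal F$ is a semifield, with $\oplus$ as its sum and $+$ as its product.

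The obstacle to completeness is that $\oplus$ has no inverse. A radical might simplify to a function that can only be written with subtraction, and the rules would have no evident way to detect this. The next two lemmas show that it does not happen.

A *function semifield* is a set $S$ of positive real-analytic functions on $\mathbb R^m$ that contains the positive constants and is closed under sums, products, and quotients. Let $K(S)$ be the field generated by $S$, and let

$$H(S)=\{a-b:\ a,b\in S\text{ bounded}\}.$$

This is a ring containing $\mathbb R$ and the bounded elements of $S$. Its fraction field is $K(S)$, because $a$ is the quotient of $a/(1+a)$ by $1/(1+a)$. We call $S$ *saturated* if:

- **(S1)** $H(S)$ is integrally closed in $K(S)$;
- **(S2)** every $h\in H(S)$ with $\inf h>0$ lies in $S$;
- **(S3)** for every $a\in S$ and prime $p$, there is $b\in S$ such that $a/b^p$ and $b^p/a$ are bounded.

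A *posynomial* is a nonempty finite sum $\sum_a c_ae^{\langle a,y\rangle}$ with $c_a>0$ and $a\in\mathbb Q^m$. Let $S_0$ be the set of quotients of posynomials.

**Lemma 4.** *The function semifield $S_0$ is saturated.*

**Lemma 5.** *Let $S$ be saturated, let $p$ be prime, and let $u$ be a positive function with $u^p\in S$ and $u\notin S$. Then:*

*(a) $1,u,\dots,u^{p-1}$ are linearly independent over $K(S)$.*

*(b) The function semifield $S(u)$, consisting of all quotients of nonzero sums $\sum_{i<p}a_iu^i$ with $a_i\in S\cup\{0\}$, is saturated.*

Property (S2) for $S_0$ is essentially a theorem of Handelman (1985). The new point is that it survives any number of root extractions.

Call an expression *rational* if it is built from variables and real constants by rational linear combinations and $\sigma$.

**Proposition 6.** *If rational expressions $t,t'$ in $y_1,\dots,y_m$ compute the same function, then $t(\xi)=t'(\xi)$ in $\mathcal F$ for every $\xi\in\mathcal F^m$.*

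Irrational weights are handled by showing that irrational powers behave like additional inputs. This gives our main result.

**Theorem 7.** *For softplus, the rules (const), (flip), and (assoc) are complete.*

### 3.4 Gated networks

We now allow expressions to contain products, and derivations to use the laws of commutative real algebras.

**Theorem 8.** *For expressions with products:*

*(a) If the activation is GELU, then (const) and (flip) are complete.*

*(b) If the activation is $\operatorname{sig}$, then (const) and the following two rules are complete:*

$$\operatorname{sig}(u)+\operatorname{sig}(-u)=1, \tag{comp}$$

$$\operatorname{sig}(u)\operatorname{sig}(v)\operatorname{sig}(-u-v)=\operatorname{sig}(-u)\operatorname{sig}(-v)\operatorname{sig}(u+v). \tag{odds}$$

Part (a) covers GeGLU networks. Part (b) covers SwiGLU networks and unrolled LSTMs and GRUs, once SiLU is written as $t\operatorname{sig}(t)$ and tanh as $2\operatorname{sig}(2t)-1$. It is a counterpart of the completeness theorem for exponential rings (Henson and Rubel, 1984; van den Dries, 1984), in a language that has neither the exponential nor division.

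### 3.5 Additional remarks

**Testing equivalence.** By Thm. 3, two GELU or SiLU-type networks are equivalent iff the network computing their difference reduces to the zero network with no neurons. The test uses polynomially many exact arithmetic operations, comparisons, and evaluations of $\sigma$.

**ReLU.** The three softplus rules also hold for ReLU, with different values in (const). There $\sigma(0)=0$ makes $\oplus$ idempotent, so $\mathcal F$ is a vector lattice and classical representation theory applies (Baker, 1968). That theory is unavailable for softplus, where $\sigma(0)=\log 2$.

## 4 Examples

### 4.1 Multilayer perceptrons

When skip connections are forbidden, flips are possible only if the linear terms they create cancel.

**Example 9.** Let $\sigma$ be GELU or SiLU-type, and consider the MLP

$$z^1=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+b^{\ell+1},\qquad f=z^{L+1}.$$

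For each $\ell\le L$, suppose that $W^\ell$ has no zero row, $W^{\ell+1}$ has no zero column, and no two rows of $[W^\ell\mid b^\ell]$ agree up to sign. Up to permutations within hidden layers, the MLPs of the same depth and widths computing $f$ are exactly those with parameters

$$W'^{\,\ell}=(I-2E_\ell)W^\ell,\qquad b'^{\,\ell}=(I-2E_\ell)(b^\ell+W^\ell E_{\ell-1}b^{\ell-1}).$$

Here $E_0=0$, $b^0=0$, $E_{L+1}=0$, and $E_1,\dots,E_L$ are diagonal $0/1$ matrices satisfying $W^{\ell+1}E_\ell W^\ell=0$.

This extends to every depth a cancellation condition familiar from shallow ReLU networks (Petzka et al., 2020). For instance, $\sum_ja_j\sigma(x+j)$ with nonzero integers $a_j$ is identifiable up to permutations iff no nonempty subset of the $a_j$ sums to zero. Deciding identifiability within an MLP architecture is therefore coNP-hard.

### 4.2 Collapse of depth

**Example 10.** For softplus, setting $u=0$ and $v=x$ in (assoc) gives

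$$\sigma(\sigma(x))=\log2+\sigma(x-\log2).$$

This equation cannot be derived from (const) and (flip). It remains underivable if we add as rules all valid identities $\sum_ic_i\sigma(a_iu+b_i)=\alpha u+\beta$ with real coefficients.

These identities include all affine symmetries in the sense of Vlačić and Bölcskei (2021). Their insufficiency, observed for ReLU by Zhang and Bölcskei (2026), thus occurs for a real-analytic activation as well. Smallest softplus networks are not unique either: the two sides of (assoc) are two-neuron networks with different preactivations, and one neuron cannot produce a Hessian of rank two.

## 5 Conclusion

We have found complete rules for the functional equivalence of softplus, GELU, SiLU, and gated networks. For GELU and SiLU, the function determines its hidden neurons up to sign. For softplus, log-sum-exp can also be regrouped, and nothing else can happen.

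The results concern exact equality, and they do not cover normalization or attention layers. Three questions remain. First, how long must a softplus derivation be? Our proof may pass through much larger networks and gives no bound. Second, which rules are complete when different activations are mixed in one network? Third, is there a quantitative version of Thm. 3 for networks that are only approximately equal?

## Appendix A. Smooth rectifiers

### A.1 Preliminaries

Let $M$ be the fraction field of the ring of real-analytic functions on $\mathbb R^d$. An element of $M$ is constant if all its partial derivatives vanish, or if it is algebraic over $\mathbb R$.

Let $\Omega$ be the $M$-vector space of Kähler differentials of $M$ over $\mathbb R$. Write $\delta$ both for the universal derivation and for the exterior derivative $\Omega\to\Lambda^2\Omega$. We use the standard fact that, for a field $\mathbb R\subseteq L\subseteq M$, the $M$-span of $\delta L$ has dimension $\operatorname{trdeg}L$. All transcendence degrees are over $\mathbb R$.

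Let $\iota_k$ be contraction with $\partial/\partial x_k$. Call $\alpha\in\Omega$ *horizontal* if $\iota_k\alpha=0$ and $\iota_k\delta\alpha=0$ for all $k$. For real-analytic $q$, put

$$\omega_q=\delta(e^q)/e^q-\delta q.$$

This form is closed and horizontal. The map $q\mapsto\omega_q$ is $\mathbb Q$-linear and vanishes on constants.

We quote one result (Ax, 1971; Rosenlicht, 1976, Prop. 4). If $c_1,\dots,c_n\in\mathbb R$ are linearly independent over $\mathbb Q$, and $\sum_jc_j\,\delta u_j/u_j=\delta v$ with $u_j\in M^\times$ and $v\in M$, then every $u_j$ is algebraic over $\mathbb R$. The next lemma is Ax's argument in the form we need.

**Lemma 11.** *(a) If horizontal forms are linearly independent over $\mathbb R$, then together with $\delta x_1,\dots,\delta x_d$ they are linearly independent over $M$.*

*(b) If real-analytic $q_1,\dots,q_r$ are linearly independent over $\mathbb Q$ modulo constants, then $\omega_{q_1},\dots,\omega_{q_r}$ are linearly independent over $\mathbb R$, and*

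$$\operatorname{trdeg}\mathbb R(x,q_1,\dots,q_r,e^{q_1},\dots,e^{q_r})\ge d+r.$$

**Proof.** **(a)** Applying $\iota_k$ to a linear relation shows that the coefficient of $\delta x_k$ vanishes. Take a shortest nontrivial relation $\sum_jf_j\alpha_j=0$, normalized so that one coefficient is $1$. Applying $\iota_k\delta$ gives $\sum_j(\partial_kf_j)\alpha_j=0$, which is shorter and hence trivial. All $f_j$ are therefore constant, a contradiction.

**(b)** Suppose $\sum_i\gamma_i\omega_{q_i}=0$ with real $\gamma_i$. Write $\gamma_i=\sum_jn_{ij}c_j$, with integers $n_{ij}$ and with the $c_j$ linearly independent over $\mathbb Q$. Set $u_j=\exp(\sum_in_{ij}q_i)$. Then $\sum_jc_j\,\delta u_j/u_j=\delta(\sum_i\gamma_iq_i)$, so every $u_j$ is constant. Hence all $n_{ij}$ vanish. The inequality now follows from (a). ∎

### A.2 Independence of neurons

**Proof of Thm. 1.** **(a)** Put

$$\Psi(t)=\int_0^te^{-s^2/2}ds,\qquad P_i=\Psi(z_i),\qquad E_i=e^{-z_i^2/2}.$$

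Since $\sigma(z_i)=z_i/2+z_iP_i/\sqrt{2\pi}$, we have $z_i\in\mathbb R[x,P_1,\dots,P_{i-1}]$ and $\mathbb R(x,\sigma(z))=\mathbb R(x,P)$. It suffices to prove that $x,P_1,\dots,P_n$ are algebraically independent. We use induction on $n$.

By induction, $z_1,\dots,z_n$ lie in the polynomial ring $\mathbb R[x,P_1,\dots,P_{n-1}]$. For $i\ne j$, the product $(z_i-z_j)(z_i+z_j)$ is nonzero. If it were constant, then both factors, and hence $z_i$, would be constant. By Lemma 11(b), the forms

$$\omega_i=\omega_{-z_i^2/2}=\delta E_i/E_i+z_i\,\delta z_i$$

are therefore nonzero and pairwise distinct. Their real span $X$ has dimension $r$, the rational rank of the $z_i^2$ modulo constants.

Define $\eta_i=\delta P_i-E_i\,\delta z_i-P_i\omega_i$. Then $\iota_k\eta_i=0$, and

$$\delta\eta_i=-\delta E_i\wedge\delta z_i-\delta P_i\wedge\omega_i=\omega_i\wedge\eta_i.$$

So $\eta_i$ is horizontal. Let $Y$ be the real span of all the $\omega_i$ and $\eta_i$. By Lemma 11(a), $\Lambda^2_{\mathbb R}Y$ embeds in $\Lambda^2\Omega$.

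We claim that the $\eta_i$ are linearly independent over $\mathbb R$ modulo $X$. Otherwise, take a relation $\sum_{i\in I}c_i\eta_i\in X$ with minimal nonempty support $I$. Applying $\delta$ gives $\sum_{i\in I}c_i\,\omega_i\wedge\eta_i=0$. Contracting with a linear functional $\lambda$ on $Y$ gives $\sum_{i\in I}c_i\lambda(\omega_i)\eta_i\in X$. By minimality, $\lambda(\omega_i)$ is the same for all $i\in I$. As $\lambda$ is arbitrary and the $\omega_i$ are distinct, $I$ has a single element $i$.

Now $\omega_i\wedge\eta_i=0$, so $\eta_i=c\,\omega_i$ for a real $c$. For $R=(P_i+c)/E_i$, this reads $\delta R=(1+z_iR)\,\delta z_i$. Hence $R$ and $z_i$ are algebraically dependent. The range of $z_i$ contains an interval, so the analytic function $(\Psi(t)+c)e^{t^2/2}$ is algebraic and has at most polynomial growth on $\mathbb R$. But $\Psi$ has different limits at $\pm\infty$, so this function grows like $e^{t^2/2}$ at one end at least. This proves the claim.

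Thus $\dim Y=r+n$, and Lemma 11(a) gives $\operatorname{trdeg}\mathbb R(x,P,E)\ge d+r+n$. Since $\operatorname{trdeg}\mathbb R(E)\le r$, the $d+n$ functions $x,P$ are algebraically independent.

**(b)** Put $q_i=g(z_i)$. These functions are nonconstant and distinct up to sign, because $g$ is odd and injective. Scan them in order and select each one that is outside the rational span of its predecessors modulo constants. Call the selected functions $u_1,\dots,u_r$. For a common denominator $D$, put $\theta_k=e^{u_k/D}$, so that

$$e^{-q_i}=a_i\,\theta_1^{m_{i1}}\cdots\theta_r^{m_{ir}},\qquad a_i>0,\quad m_{ik}\in\mathbb Z.$$

Let $K_k=\mathbb R(x,\theta_1,\dots,\theta_k)$. Induction along the list shows that all $z_i$ lie in $K_r$. It also shows that $u_k\in K_{k-1}$, since the exponentials $e^{-q_j}$ preceding $u_k$ involve only $\theta_1,\dots,\theta_{k-1}$. By Lemma 11(b), $x$ and $\theta$ are algebraically independent.

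The *level* of $i$ is the largest $k$ with $m_{ik}\neq0$. If $i$ has level $k$, then $q_i\in K_{k-1}$, so $z_i$ is algebraic over $K_{k-1}$. The extension $K_r/K_{k-1}$ is purely transcendental, so $z_i\in K_{k-1}$ and $\sigma(z_i)\in K_k$.

Suppose $\sum_ic_i\sigma(z_i)$ is affine in $x$, with some $c_i\ne0$. Let $k$ be the highest level carrying a nonzero coefficient, and let $I$ be the set of indices of level $k$ with $c_i\ne0$. For $i\in I$, replacing $z_i$ by $-z_i$ changes $\sigma(z_i)$ only by an element of $K_{k-1}$. We may thus assume that $e^{-q_i}=\alpha_i\theta_k^{n_i}$, where $n_i>0$ and $\alpha_i\in K_{k-1}$ is a positive function. The pairs $(n_i,\alpha_i)$ are distinct, and

$$\sum_{i\in I}\frac{c_iz_i}{1+\alpha_i\theta_k^{n_i}}\in K_{k-1}.$$

Expand this as a formal power series in the transcendental element $\theta_k$. Let $\nu=\min_In_i$ and $L=\prod_In_i$. For $j\ge0$, the integer $\nu(1+jL)$ is divisible by $n_i$ only if $n_i=\nu$. The corresponding coefficient gives

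$$\sum_{i\in I:\ n_i=\nu}c_iz_i(-\alpha_i)^{1+jL}=0\qquad\text{for all }j\ge0.$$

The elements $(-\alpha_i)^L$ in this sum are distinct, since the $\alpha_i$ are distinct and positive. The Vandermonde determinant then forces $c_iz_i\alpha_i=0$, a contradiction. ∎

## Appendix B. Functionally equivalent deep neural networks

### B.1 Parameterization redundancies

**Proof of Lemma 2.** Process the subexpressions of an expression $t$ from the inside out, maintaining a tower $V$ that contains those already processed. Linear combinations stay in $V$. Consider $\sigma(z)$ with $z\in V$. If its function is computed by an element of $V$, then $\sigma(z)\in V$ by hypothesis. Otherwise $V+\mathbb R\sigma(z)$ is a tower. Hence $t$ lies in a tower, and $\bar t=0$ implies $t=0$. Apply this to the difference of two expressions. ∎

### B.2 GELU and SiLU networks

**Proof of Thm. 3.** **(a)** In a tower, the functions $\bar z_j$ are nonconstant and distinct up to sign, by linear independence and Eq. (1). Suppose $\sigma(\bar z)=\bar w$ with $z,w\in V$. By Thm. 1, $\bar z$ is constant or equals some $\pm\bar z_j$. Evaluation is injective on $V$, so the same holds in $\mathcal F$. Then (const) and (flip) give $\sigma(z)\in V$, and so $\sigma(z)=w$. Lemma 2 applies.

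**(b)** If the displayed relations hold, then $z'=ZPz$ solves the recursion of the second network, because $\tau$ is even. The outputs then agree.

For the converse, note that the linear independence in Thm. 1 also holds with $\tau$ in place of $\sigma$ for the preactivations of a network, by a triangular change of basis. In a reduced network, suppose $1,x,\tau(z_1),\dots,\tau(z_{i-1})$ are independent. Then (R1) and (R2) imply that $z_1,\dots,z_i$ are nonconstant and distinct up to sign, and Thm. 1 continues the induction.

Now take two reduced networks computing $f$. Concatenate their lists of preactivations, omitting each $z'_j$ that equals some $\pm z_i$. Theorem 1 applies to the combined list. Thus the coordinates of $f$ and all preactivations have unique expansions in $1$, $x$, and the functions $\tau(z)$ for $z$ in the list.

Let $\mathcal E$ be the smallest set of pairs $\pm z$ with two properties:

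- it contains every pair occurring in the expansion of $f$;
- together with $\pm z$, it contains every pair occurring in the expansion of $z$.

The neurons of either network form a set with these properties. Conversely, (R3) and downward induction show that every neuron of either network belongs to $\mathcal E$. Hence $z'=ZPz$ for some $Z$ and $P$. Uniqueness of the expansions gives the stated relations.

**(c)** Reduction only deletes neurons and preserves the remaining preactivations. Apply (b). ∎

### B.3 Softplus networks

We use the theorem of Pólya (1928): if a homogeneous polynomial $G(t)$ is positive on the standard simplex, then $(\sum_at_a)^nG$ has nonnegative coefficients for some $n$. The next proof also follows the standard description of the closure of an exponential family (Geiger et al., 2006) and a penalty argument of Schweighofer (2002).

**Proof of Lemma 4.** **(S1)** Let $\mathcal R$ be the ring of quotients $P/Q$, where $Q$ is a posynomial and $P$ is a real linear combination of exponentials with rational exponents. It is a localization of a directed union of Laurent polynomial rings, so it is integrally closed.

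Suppose $P/Q$ is bounded. Then every exponent of $P$ lies in the convex hull of the exponents of $Q$. Otherwise, along a generic separating direction, one term of $P$ would dominate all other terms of $P$ and $Q$. By convexity, each term of $P$ is therefore at most a constant times $Q$ in absolute value. Splitting $P=P_+-P_-$ by the signs of its coefficients, we obtain

$$P/Q=(P_++Q)/Q-(P_-+Q)/Q\in H(S_0).$$

So $H(S_0)$ is the set of bounded elements of $\mathcal R$. An element of $K(S_0)$ that is integral over $H(S_0)$ lies in $\mathcal R$. It is bounded, being a root of a monic polynomial with bounded coefficients.

**(S2)** Let $P/Q$ be bounded with positive infimum, and let $\mathcal A$ be the set of exponents of $P$ and $Q$. Put

$$\Sigma(y)=\sum_{a\in\mathcal A}e^{\langle a,y\rangle},\qquad \pi_a(y)=e^{\langle a,y\rangle}/\Sigma(y).$$

By the argument above, $\Sigma$ and $Q$ agree up to bounded factors. Hence $P/\Sigma=L(\pi(y))\ge\epsilon>0$ for a linear form $L$ on $\mathbb R^{\mathcal A}$.

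Let $Y\subseteq\mathbb R^{\mathcal A}$ be the rational subspace of vectors $(\langle a,y\rangle+s)_a$, with $y\in\mathbb R^m$ and $s\in\mathbb R$. For an integer vector $\gamma\in Y^\perp$ with positive and negative parts $\gamma^\pm$, the binomial $g_\gamma(t)=t^{\gamma^+}-t^{\gamma^-}$ vanishes at every $\pi(y)$.

We claim that any common zero $t$ of these binomials in the simplex is a limit of points $\pi(y)$. Let $J$ be the support of $t$. The vector $(\log t_a)_{a\in J}$ is orthogonal to every integer $\gamma\in Y^\perp$ supported on $J$. It is therefore the restriction of some $w\in Y$.

Next, the projection of $Y^\perp$ to the coordinates outside $J$ contains no nonzero nonnegative vector. If it did, there would be such an integer $\gamma$, giving $t^{\gamma^+}=0\ne t^{\gamma^-}$. By Gordan's alternative, the orthogonal complement of this projection contains a strictly positive vector. That is, some $v\in Y$ vanishes on $J$ and is positive outside $J$. Then $\exp(w-sv)\to t$ as $s\to\infty$, and normalizing proves the claim.

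Consequently the binomials have no common zero on the compact part of the simplex where $L\le0$. Some finite sum $G$ of their squares is positive there. For large $\lambda$, the polynomial $L+\lambda G$ is then positive on the whole simplex. Homogenize it using $\sum_at_a$ and apply Pólya's theorem. On the simplex, $L+\lambda G$ equals a polynomial with nonnegative coefficients. Substituting $t=\pi(y)$ gives $P/\Sigma\in S_0$, and hence $P/Q\in S_0$.

**(S3)** For $Q=\sum_ac_ae^{\langle a,y\rangle}$, let $b=\sum_ae^{\langle a,y\rangle/p}$. Both $Q$ and $b^p$ agree with $\max_ae^{\langle a,y\rangle}$ up to bounded factors. For a quotient, treat numerator and denominator separately. ∎

**Proof of Lemma 5.** Write $H=H(S)$, $K=K(S)$, and $S'=S(u)$. Dividing $u$ by an element of $S$ changes neither assertion. By (S3), we may therefore assume that $u$ and $1/u$ are bounded. Then $\alpha=u^p$ is a unit of $H$.

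**(a)** If $u\in K$, then $u\in H$ by (S1) and $u\in S$ by (S2), contrary to hypothesis. Any $p$th root of $\alpha$ in the field $K$ of real meromorphic functions would equal $\pm u$. So $\alpha$ is not a $p$th power in $K$. Since $p$ is prime, $T^p-\alpha$ is irreducible over $K$.

**(b)** *Step 1: $H[u]$ is integrally closed.* Let $f=\sum_{i<p}f_iu^i$, with $f_i\in K$, be integral over $H[u]$. Since $u$ is a unit of $H[u]$, the element $fu^{-i}$ is integral over $H$. Its trace from $K(u)$ to $K$ is $pf_i$. By (S1), $f_i\in H$.

*Step 2: every $h\in H[u]$ with positive infimum lies in $S'$.* For a function $f$, define

$$\|f\|=\inf\{r>0:\ r+f\in S'\text{ and }r-f\in S'\}\in[0,\infty].$$

Every $r>\|f\|$ belongs to the set on the right. On functions where it is finite, $\|\cdot\|$ is subadditive. It is also submultiplicative, because

$$2(rr'\pm ff')=(r+f)(r'\pm f')+(r-f)(r'\mp f').$$

We have $\|f\|\ge\sup|f|$, with equality for $f\in H$ by (S2).

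Let $0<3\epsilon<\inf u$. The Weierstrass approximation theorem gives $c\in\mathbb R[\alpha]\subseteq H$ with $|u-c|\le\epsilon$. Put $c_\pm=c\pm2\epsilon$. The functions $c_\pm$, $\alpha-c_-^p$, and $c_+^p-\alpha$ lie in $H$ and have positive infimum, so they lie in $S$. Therefore

$$u-c_-=\frac{\alpha-c_-^p}{\sum_{i<p}u^ic_-^{\,p-1-i}}\in S',\qquad c_+-u=\frac{c_+^p-\alpha}{\sum_{i<p}u^ic_+^{\,p-1-i}}\in S'.$$

This says that $\|u-c\|\le2\epsilon$.

Now write $h=G(u)$ with $G\in H[T]$, and let $\mu=\inf h>0$. By subadditivity and submultiplicativity, $\|h-G(c)\|<\mu/3$ for small $\epsilon$. In the decomposition

$$h=\big(\mu/3+h-G(c)\big)+\big(G(c)-\mu/3\big),$$

the first summand lies in $S'$. The second lies in $H$ and is at least $\mu/3$, so it lies in $S$. Hence $h\in S'$.

*Step 3: identification of $H(S')$.* Let $H'$ be the localization of $H[u]$ at its elements with positive infimum. It consists of bounded functions and is integrally closed by Step 1. An element of $H'$ with positive infimum is a quotient of two such elements of $H[u]$, so it lies in $S'$ by Step 2. Writing $f=(f+r)-r$ for large $r$ shows that $H'\subseteq H(S')$.

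Conversely, for a nonzero sum $\sum_ia_iu^i$, put $a=\sum_ia_i\in S$. Then

$$\sum_ia_iu^i=a\cdot\sum_i(a_i/a)u^i,$$

and the second factor lies in $H[u]$ and has positive infimum. Every element of $S'$ is therefore a product $ah$, with $a\in S$, $h\in H'$, and $\inf h>0$. If $ah$ is bounded, then so is $a$, and thus $ah\in H'$.

Hence $H(S')=H'$, which proves (S1) and (S2) for $S'$. The factorization $ah$ transfers (S3) from $S$ to $S'$. ∎

**Proof of Prop. 6.** The exponentials of all subexpressions of $t$ and $t'$ are obtained from $S_0$ by sums, products, quotients, and finitely many roots of prime order. Adjoin these roots one at a time, skipping any that are already present. By Lemmas 4 and 5, this gives saturated function semifields $S_0\subset\dots\subset S_n$, the last of which contains all of these exponentials.

We construct $\Theta:S_n\to\mathcal F$ satisfying

$$\Theta(a+b)=\Theta(a)\oplus\Theta(b),\qquad\Theta(ab)=\Theta(a)+\Theta(b). \tag{3}$$

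On posynomials, set

$$\Theta\Big(\sum_ac_ae^{\langle a,y\rangle}\Big)=\bigoplus_a\big(\log c_a+\langle a,\xi\rangle\big).$$

This is well defined because distinct exponentials are linearly independent. Equation (3) follows from the semifield laws in $\mathcal F$ and from $\log c\oplus\log c'=\log(c+c')$, which holds by (const). A map satisfying Eq. (3) extends to quotients by $\Theta(a/b)=\Theta(a)-\Theta(b)$. Cross-multiplication shows that the extension is well defined and again satisfies Eq. (3). This defines $\Theta$ on $S_0$.

To pass from $S$ to $S(u)$, set

$$\Theta\Big(\sum_{i<p}a_iu^i\Big)=\bigoplus_{i:\ a_i\neq0}\Big(\Theta(a_i)+\frac ip\,\Theta(u^p)\Big).$$

This is well defined by Lemma 5(a). It satisfies Eq. (3) by the semifield laws and the relation $p\,\Theta(u)=\Theta(u^p)$. Extend it to quotients as before.

Finally, $\Theta(e^{\bar s})=s(\xi)$ for every subexpression $s$, by induction. Variables, constants, and sums are immediate. Rational multiples follow from Eq. (3) and division by integers in the vector space $\mathcal F$. For an application of $\sigma$, we have

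$$\Theta(1+e^{\bar s})=0\oplus s(\xi)=\sigma(s(\xi)).$$

Hence $\bar t=\bar t'$ implies $t(\xi)=t'(\xi)$. ∎

**Proof of Thm. 7.** We verify the hypothesis of Lemma 2. Let $V=V_k$ be a tower, put $s_j=\sigma(z_j)$, and let $z,w\in V$ satisfy $\sigma(\bar z)=\bar w$.

*Step 1: new inputs.* Let $\Lambda$ be the rational span in $V/\mathbb R$ of $z$, $w$, and all the $x_i$, $z_j$, and $s_j$. Put $\Lambda_j=\Lambda\cap(V_j/\mathbb R)$. Then $z_j\in\Lambda_{j-1}$ and $s_j\in\Lambda_j\setminus\Lambda_{j-1}$. Choose a rational basis of $\Lambda_0$ and extend it successively to each $\Lambda_j$, including $s_j$ at step $j$. Let $\xi_1,\dots,\xi_m\in V$ represent the basis elements other than $s_1,\dots,s_k$.

Up to real constants, $z_j$ is a rational combination of $\xi,s_1,\dots,s_{j-1}$, and $z,w$ are rational combinations of $\xi,s_1,\dots,s_k$. Substituting $s_j=\sigma(z_j)$ recursively gives rational expressions $t_z,t_w$ in $m$ variables such that

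$$z=t_z(\xi),\qquad w=t_w(\xi)\qquad\text{in }\mathcal F.$$

*Step 2: the functions $e^{\bar\xi_1},\dots,e^{\bar\xi_m}$ are algebraically independent.* Evaluation is injective on $V$, so the $m+k$ functions $\bar\xi,\bar s$ are linearly independent over $\mathbb Q$ modulo constants. Lemma 11(b) gives

$$\operatorname{trdeg}\mathbb R(x,\bar\xi,\bar s,e^{\bar\xi},e^{\bar s})\ge d+m+k.$$

Each $\bar\xi_i$ is affine in $x$ and $\bar s$, so $\operatorname{trdeg}\mathbb R(x,\bar\xi,\bar s)\le d+k$. By induction on $j$, each $e^{\bar s_j}=1+e^{\bar z_j}$ is algebraic over $\mathbb R(e^{\bar\xi})$. Therefore $\operatorname{trdeg}\mathbb R(e^{\bar\xi})\ge m$.

*Step 3: the identity holds for all values of the new inputs.* Consider the real-analytic function

$$\Delta(y)=1+e^{\bar t_z(y)}-e^{\bar t_w(y)},\qquad y\in\mathbb R^m.$$

It vanishes at every point $y=\bar\xi(x)$. It is algebraic over $\mathbb R(e^{y_1},\dots,e^{y_m})$, because $t_z$ and $t_w$ are rational expressions. If $\Delta\not\equiv0$, its minimal polynomial gives an identity

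$$\sum_{j}G_j(e^{y_1},\dots,e^{y_m})\,\Delta(y)^j=0$$

with real polynomials $G_j$ and $G_0\neq0$. Substituting $y=\bar\xi(x)$ yields $G_0(e^{\bar\xi})=0$, contradicting Step 2.

Thus $\sigma(t_z)$ and $t_w$ compute the same function on $\mathbb R^m$. Proposition 6 gives $\sigma(z)=w$ in $\mathcal F$. ∎

### B.4 Gated networks

**Proof of Thm. 8.** Here $\mathcal F$ is the commutative real algebra of expressions with products, modulo the relevant rules. As in Lemma 2, we show that every expression lies in a subalgebra on which evaluation is injective.

**(a)** Consider subalgebras $\mathbb R[x,\sigma(z_1),\dots,\sigma(z_k)]$ in which each $z_j$ is a polynomial in the preceding generators, and the $\bar z_j$ are nonconstant and distinct up to sign. Evaluation is injective on them by Thm. 1(a). Let $z$ lie in such a subalgebra. If $\bar z$ is constant or equals some $\pm\bar z_j$, then the same holds in $\mathcal F$, and the rules place $\sigma(z)$ in the subalgebra. Otherwise we append $z$ to the list.

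**(b)** For $u_1,\dots,u_r\in\mathcal F$, let $V_k=\mathbb R+\mathbb Qu_1+\dots+\mathbb Qu_k$. Let $\mathcal A_k$ be the subalgebra generated by $x$ and all $\operatorname{sig}(v)$ with $v\in V_k$. Call the sequence *free* if $u_k\in\mathcal A_{k-1}$ for all $k$ and the $\bar u_k$ are linearly independent over $\mathbb Q$ modulo constants.

It suffices to show that evaluation is injective on $\mathcal A_r$ for every free sequence. Indeed, any $z\in\mathcal A_r$ then either lies in $V_r$, so that $\operatorname{sig}(z)\in\mathcal A_r$, or can be appended to the sequence.

Let $f=G(x,\operatorname{sig}(v_1),\dots,\operatorname{sig}(v_n))$, where $G$ is a polynomial, $v_j\in V_r$, and $\bar f=0$. After dividing the $u_k$ by a common denominator, all $v_j$ lie in $\Gamma=\mathbb R+\mathbb Zu_1+\dots+\mathbb Zu_r$. Each $\bar u_k$ is algebraic over $\mathbb R(x,e^{\bar u})$. By Lemma 11(b), $x$ and $e^{\bar u}$ are therefore algebraically independent.

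Fix a maximal ideal $\mathfrak m$ of $\mathcal F$. Put

$$\Gamma_+=\{v\in\Gamma:\operatorname{sig}(-v)\notin\mathfrak m\},\qquad\varepsilon(v)=\frac{\operatorname{sig}(v)}{\operatorname{sig}(-v)}\in\mathcal F_{\mathfrak m}\quad(v\in\Gamma_+).$$

By (comp), $\Gamma=\Gamma_+\cup-\Gamma_+$. By (const), $\Gamma_+$ contains every real $c$, and $\varepsilon(c)=e^c$. For $v,v'\in\Gamma_+$, the rules (odds) and (comp) give, in $\mathcal F_{\mathfrak m}$,

$$\operatorname{sig}(v+v')=\varepsilon(v)\varepsilon(v')\operatorname{sig}(-v-v'),\qquad 1=\big(1+\varepsilon(v)\varepsilon(v')\big)\operatorname{sig}(-v-v').$$

Hence $v+v'\in\Gamma_+$ and $\varepsilon(v+v')=\varepsilon(v)\varepsilon(v')$.

By algebraic independence, the ring of functions $\mathbb R[x][e^{\bar v}:v\in\Gamma_+]$ is the monoid algebra of $\Gamma_+/\mathbb R$ over $\mathbb R[x]$. So $e^{\bar v}\mapsto\varepsilon(v)$ defines an $\mathbb R[x]$-algebra homomorphism from it to $\mathcal F_{\mathfrak m}$. It sends $1+e^{\bar v}$ to the unit $1/\operatorname{sig}(-v)$, and thus extends to the localization at these elements.

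The extension sends the function $\operatorname{sig}(\pm\bar v)$ to $\operatorname{sig}(\pm v)$ for every $v\in\Gamma_+$. It therefore sends $\bar f=0$ to $f$. Thus $f$ vanishes in $\mathcal F_{\mathfrak m}$ for every maximal ideal $\mathfrak m$, and so $f=0$. ∎

## Appendix C. Examples

### C.1 Multilayer perceptrons

**Proof of Ex. 9.** Centering multiplies all rows of $[b\mid W\mid A]$ by one unitriangular matrix, which expresses $(1,x,\sigma(z))$ in terms of $(1,x,\tau(z))$. So (R1) and (R2) can be checked on the original rows, where they hold by hypothesis. The centered weights between consecutive layers equal the original ones, which gives (R3). The MLP is thus reduced. By Thm. 3(c), so is any equivalent MLP of the same size.

In a reduced MLP, the layer of a neuron is the number of neurons on a longest path of nonzero centered weights ending at it. The permutation in Thm. 3(b) therefore preserves layers. After applying it, $z'^{\,\ell}=(I-2E_\ell)z^\ell$ for diagonal $0/1$ matrices $E_\ell$, and $\sigma(z'^{\,\ell})=\sigma(z^\ell)-E_\ell z^\ell$.

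The formulas for the first layer are immediate. For the later layers, the recursion of the second MLP becomes

$$W'^{\,\ell+1}\big(\sigma(z^\ell)-E_\ell W^\ell\sigma(z^{\ell-1})-E_\ell b^\ell\big)+b'^{\,\ell+1}=(I-2E_{\ell+1})\big(W^{\ell+1}\sigma(z^\ell)+b^{\ell+1}\big),$$

where $\sigma(z^0)$ stands for $x$. By Thm. 1, we may compare the coefficients of $\sigma(z^\ell)$, $\sigma(z^{\ell-1})$, and $1$. This gives the stated conditions. Conversely, these conditions imply the displayed equation for every $\ell$, and hence equality of the outputs. ∎

### C.2 Collapse of depth

**Proof of Ex. 10.** Interpret expressions in $\mathbb R^2$. Let $1$ be $(1,1)$, let $x$ be $(a,0)$, and let the activation be

$$(u,v)\mapsto\big(\sigma(u),\ \sigma(v)+(u-v)^2\big).$$

Both (const) and (flip) hold in this interpretation. As $a\to\infty$, the second coordinate of $\sigma(\sigma(x))$ grows like $a^4$, while that of $\log2+\sigma(x-\log2)$ grows like $a^2$. So no derivation from these two rules connects them.

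It remains to show that every valid identity $\sum_jc_j\sigma(a_ju+b_j)=\alpha u+\beta$ follows from the same two rules. Using them, we may arrange that all $a_j>0$, all $c_j\ne0$, and the pairs $(a_j,b_j)$ are distinct. Differentiate and continue meromorphically to $\mathbb C$. A term with largest $a_j$ has a pole at $(\mathrm i\pi-b_j)/a_j$, which no other term shares. The sum must therefore be empty, and $\alpha=\beta=0$. ∎

## References

- D. Agrawal and J. Ostrowski. Densely connected $G$-invariant deep neural networks with signed permutation representations. arXiv:2303.04614, 2023.
- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- K. A. Baker. Free vector lattices. *Canadian Journal of Mathematics* 20, 1968.
- A. Berenstein, S. Fomin, and A. Zelevinsky. Parametrizations of canonical bases and totally positive matrices. *Advances in Mathematics* 122, 1996.
- D. Blázquez-Sanz, G. Casale, J. Freitag, and J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384, 2021.
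- G. W. Cherry. Integration in finite terms with special functions: the error function. *Journal of Symbolic Computation* 1, 1985.
- C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 1994.
- J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- D. Geiger, C. Meek, and B. Sturmfels. On the toric algebra of graphical models. *Annals of Statistics* 34, 2006.
- A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software* 28, 2013.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- R. Gurevič. Equational theory of positive numbers with exponentiation is not finitely axiomatizable. *Annals of Pure and Applied Logic* 49, 1990.
- D. Handelman. Positive polynomials and product type actions of compact groups. *Memoirs of the AMS* 320, 1985.
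- C. W. Henson and L. A. Rubel. Some applications of Nevanlinna theory to mathematical logic: identities of exponential functions. *Transactions of the AMS* 282, 1984.
- F. Martinelli, B. Şimşek, W. Gerstner, and J. Brea. Expand-and-Cluster: parameter recovery of neural networks. *ICML*, 2024.
- H. Petzka, M. Trimmel, and C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020.
- G. Pólya. Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73, 1928.
- P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.
- R. H. Risch. Algebraic properties of the elementary functions of analysis. *American Journal of Mathematics* 101, 1979.
- M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65, 1976.
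- M. Schweighofer. An algorithmic approach to Schmüdgen's Positivstellensatz. *Journal of Pure and Applied Algebra* 166, 2002.
- V. Shahverdi, G. L. Marchetti, G. Bökman, and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.
- H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
- M. Theiss, L. Braun, A. M. Saxe, and E. Grant. Parameter symmetries determine representational geometry in overparameterized nonlinear networks. arXiv:2609.39078, 2026.
- L. van den Dries. Exponential rings, exponential polynomials and exponential functions. *Pacific Journal of Mathematics* 113, 1984.
- V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics* 376, 2021.
- A. J. Wilkie. On exponentiation: a solution to Tarski's high school algebra problem. *Quaderni di Matematica* 6, 2000.
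- Y. Zhang and H. Bölcskei. Complete identification of deep ReLU networks through Łukasiewicz logic. arXiv:2602.00266, 2026.
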